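\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Step-Size Dependence for the Last Iterate of SGD\\ on Convex and Smooth Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On convex and smooth stochastic problems, the last iterate of Stochastic Gradient Descent (SGD) satisfies a bias--variance bound for every constant step-size $\gamma<2/L$. How this bound must depend on $2-\gamma L$ has been left open. We prove the bound
$\tilde O\big(\frac{D^2}{\gamma(2-\gamma L)^2T}+\frac{\gamma\sigma_*^2}{(2-\gamma L)^3}\big)$,
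which gains one power of $2-\gamma L$ in each term over the best known result, and we construct problems showing that neither exponent can be lowered. Up to logarithms, returning the last iterate instead of the average therefore costs a factor $1/(2-\gamma L)$. For short step-sizes, the same theorem reduces the factor $T^{\Theta(\gamma L)}$ of earlier bounds to $\exp(O(\sqrt{\gamma L\ln T}))$.
\end{abstract}

\section{Introduction}

We study the minimization of $f=\E_{i\sim\mathcal D}[f_i]$ over a Hilbert space $\mathcal H$, where all the functions $f_i$ are convex and $L$-smooth. The algorithm is Stochastic Gradient Descent \citep{RM} with a constant step-size $\gamma>0$ and independent samples $i_t\sim\mathcal D$:
\begin{equation}\label{SGD}\tag{SGD}
x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t).
\end{equation}
We look for bounds in terms of the initial distance $D$ to a minimizer $x_*$ and the gradient variance $\sigma_*^2$ at $x_*$. The gradient steps are guaranteed to be nonexpansive up to $\gamma L=2$, and we write $\delta=2-\gamma L$ for the distance to this threshold.

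\paragraph{Ergodic bounds.}
Analyses which use the variance only at $x_*$ go back to \citet{BM}. They now cover all of $\gamma L\in(0,2)$ \citep{CKPG,ASSK}, and give for the average $\bar x_T$ of the iterates
\begin{equation}\label{e:ergodic}
\E[f(\bar x_T)-\inf f]=O\Big(\frac{D^2}{\gamma\delta T}+\frac{\gamma\sigma_*^2}{\delta^2}\Big).
\end{equation}

\paragraph{Last iterates.}
Building on \citet{ZG} and \citet{LZ}, \citet{GCKP} proved for $\gamma L<1$ that
\begin{equation}\label{e:GCKP}
\E[f(x_T)-\inf f]\le T^{\phi}\Big(\frac{2D^2}{\gamma(1-\gamma L)T}+\frac{8\gamma\ln(T+1)}{(1-\gamma L)^2}\sigma_*^2\Big),\qquad \phi=\frac{2\gamma L}{1+\gamma L}.
\end{equation}
Independently, \citet{ASSK} obtained a bound of this type for all $\gamma L<2$, with $T^{\gamma L/2}$ in place of $T^\phi$. The power of $T$ was then removed by \citet[Theorem 1]{SK}, whose work is the closest to ours:
\begin{equation}\label{e:SK}
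\E[f(x_T)-\inf f]=O\Big(\Big(\frac{D^2}{\gamma\delta^3T}+\frac{\gamma\sigma_*^2}{\delta^4}\Big)\ln^3(eT)\Big).
\end{equation}
Apart from logarithms, \eqref{e:SK} exceeds \eqref{e:ergodic} by $\delta^{-2}$, and its authors pose the exact dependence on $\delta$ as an open problem. More is known in neighbouring settings. No logarithm is needed for quadratics under interpolation \citep{DD,SK}, and exact bounds are available when the variance is uniformly bounded \citep{GS,CR}.

\paragraph{The exact exponents.}
We determine the polynomial dependence on $\delta$ of both terms. For every $\gamma L\in(0,2)$ we show that
\[
\E[f(x_T)-\inf f]=\tilde O\Big(\frac{D^2}{\gamma\delta^2T}+\frac{\gamma\sigma_*^2}{\delta^3}\Big),
\]
and we prove that the exponents $2$ and $3$ are optimal. Near the threshold, the last iterate is thus polynomially worse than the average. For instance, if $\sigma_*=0$ and $\gamma L=2-T^{-1/2}$, the average converges at rate $T^{-1/2}$, while the worst-case error of the last iterate stays of order $LD^2$. The factors hidden in $\tilde O$ are also smaller than before: up to a universal constant, our bound implies both \eqref{e:GCKP} and \eqref{e:SK}.

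\section{Problem setting and main assumptions}

Let $\mathcal H$ be a separable real Hilbert space and $\mathcal D$ a probability distribution on an index set $\mathcal I$. Our hypotheses are those of \citet{GCKP}.

\begin{assumption}[Convexity and smoothness]\label{A1}
Every $f_i\colon\mathcal H\to\R$ is convex with an $L$-Lipschitz gradient. The map $i\mapsto f_i(x)$ is integrable for each $x$, and $f=\E[f_i]$ has a minimizer $x_*$.
\end{assumption}

\begin{assumption}[Variance at the solution]\label{A2}
The quantity $\sigma_*^2\coloneqq\E\|\nabla f_i(x_*)\|^2$ is finite.
\end{assumption}

By dominated convergence, $\nabla f=\E[\nabla f_i]$. The point $x_0$ is independent of the samples, and $D^2\coloneqq\E\|x_0-x_*\|^2$ is finite. We say that interpolation holds if $\sigma_*=0$. Throughout,
\[
\eta=\gamma L,\qquad \delta=2-\eta,\qquad N=\eta\delta^2T,\qquad \ell=\ln(e+N).
\]
We call $N$ the effective horizon. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, which in particular does not depend on $\eta$, $T$ or the dimension.

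\section{Main results}

\begin{theorem}[Upper bound for every step-size]\label{T:upper}
Under Assumptions \ref{A1} and \ref{A2}, for all $T\ge1$ and $\gamma L\in(0,2)$, the last iterate of \eqref{SGD} satisfies
\[
\E[f(x_T)-\inf f]\lesssim\Lambda\Big(\frac{D^2}{\gamma\delta^2T}+\frac{\ell}{1+\eta\ell}\cdot\frac{\gamma\sigma_*^2}{\delta^3}\Big),
\qquad
\Lambda\coloneqq\min\Big\{e^{6\sqrt{\eta\ell}},\ 1+\frac{\eta^2\ell^3}{\ln(e\ell)}\Big\}.
\]
\end{theorem}

Both powers of $\delta$ are attained.

\begin{theorem}[Lower bound for long step-sizes]\label{T:lower}
There is a universal $c>0$ with the following property. Let $\gamma L\in[3/2,2)$, $\delta\sqrt T\ge400$, $D>0$ and $\sigma\ge0$. Then there are a finite-sum problem in finite dimension satisfying Assumption \ref{A1} with $\sigma_*\le\sigma$, and a point $x_0$ with $\|x_0-x_*\|\le D$, such that
\[
\E[f(x_T)-\inf f]\ge c\Big(\frac{D^2}{\gamma\delta^2T}+\min\Big\{\frac{\gamma\sigma^2}{\delta^3},\ \frac{D^2}{\gamma\delta\sqrt T}\Big\}\Big).
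\]
\end{theorem}

The next two consequences are proved in Section \ref{S:cor}.

\begin{corollary}[Optimal bias and variance coefficients]\label{C:coef}
Let $\gamma$, $L$, $T$ and $c$ be as in Theorem \ref{T:lower}. Suppose that $\E[f(x_T)-\inf f]\le\mathsf B D^2+\mathsf V\sigma_*^2$, with $\mathsf B,\mathsf V\ge0$, for all problems satisfying Assumptions \ref{A1} and \ref{A2}. Then $\mathsf B\ge c/(\gamma\delta^2T)$. If moreover $\mathsf B\le c/(2\gamma\delta\sqrt T)$, then $\mathsf V\ge c\gamma/(2\delta^3)$.
\end{corollary}

Hence the variance coefficient $\gamma/\delta^3$ is unavoidable even if the bias coefficient is allowed to grow from order $L/N$ to a small multiple of $L/\sqrt N$.

\begin{corollary}[Worst case under interpolation]\label{C:interp}
Let $\mathcal R(\eta,T)$ be the supremum of $\E[f(x_T)-\inf f]/(LD^2)$ over all problems satisfying Assumption \ref{A1} with $\sigma_*=0$ and $D>0$. For all $\eta\in(0,2)$ and $T\ge1$,
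\[
\frac1{1+N}\lesssim\mathcal R(\eta,T)\lesssim\frac{\Lambda}{1+N}.
\]
In particular, $\mathcal R(\eta_T,T)\to0$ if and only if $\eta_T(2-\eta_T)^2T\to\infty$.
\end{corollary}

\begin{remark}[About the convergence threshold]
The last criterion involves no logarithm. For long step-sizes it reads $\delta\gg T^{-1/2}$, whereas \eqref{e:SK} gives convergence only when $\delta\gg T^{-1/3}\ln T$.
\end{remark}

\begin{remark}[About short step-sizes]
We have $e+N\le4T$ and $6\sqrt u\le18+u/2$, so $\Lambda\lesssim T^{\eta/2}$. For $\eta<1$ this is at most $T^\phi$, and we recover \eqref{e:GCKP} up to a constant, without the poles at $\gamma L=1$. The gain is unbounded as soon as $\eta\ln T\to\infty$. For example, if $\eta=\ln\ln T/\ln T$, the bias factors of \citet{GCKP}, \citet{ASSK} and \citet{SK} have order $\ln^2T$, $\sqrt{\ln T}$ and $\ln^3T$, while $\Lambda=(\ln T)^{o(1)}$. For every step-size, the logarithmic factors of both terms in Theorem \ref{T:upper} are $O(\ell^3/\ln(e\ell))$.
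\end{remark}

\begin{remark}[About what is tight]
Our lower bounds concern the polynomial factors. We do not prove that $\Lambda$ is optimal, and for $\gamma\simeq T^{-1/2}$ our rate is still $O(\ln T/\sqrt T)$. The dimension of the hard problems grows with $T$, and no constant has been optimized.
\end{remark}

\section{Proofs of the main results}

Replacing $f_i$ by $\gamma f_i$ and translating, we assume from now on that $\gamma=1$, $L=\eta$, $x_*=0$ and $\inf f=0$. We run \eqref{SGD} for all $t\ge0$ and set
\[
r_t=\E f(x_t),\qquad G_t=\big(\E\|\nabla f_{i_t}(x_t)\|^2\big)^{1/2},\qquad
A=\frac{D^2}{\delta T}+\frac{\sigma_*^2}{\delta^2},\qquad B=\frac{\eta D^2}{\delta T}+\frac{\sigma_*^2}{\delta^2}.
\]
Note that $B\le2A$ and $\eta A\le2B$.

The upper bound uses two ideas of \citet[Lemmas 1 and 2]{SK}: coupling SGD with a copy from which a block of samples is deleted, and comparing averages of $G_t$ across dyadic scales. We add three ingredients. Averaging over the position of the deleted block saves the factor $1/\delta$. Only the scales between $1/(\eta\delta)$ and $\delta T$ are used. Finally, the coupling lets the suffix argument of \citet{SZ} skip many scales at once. The lower bound, in Sections \ref{S:signal} to \ref{S:lower}, is a separate construction.

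We begin with standard estimates; see \citet{CKPG} and \citet{ASSK} for ergodic bounds such as \eqref{e:energy}, and \citet{SZ} for \eqref{e:window}.

\begin{lemma}[Basic estimates]\label{L:basic}
For every $t\ge0$,
\begin{gather}
\E\|\nabla f_{i_t}(x_t)-\nabla f_{i_t}(0)\|^2\le2\eta r_t,\qquad G_t^2\le4\eta r_t+2\sigma_*^2,\label{e:transfer}\\
\E\|x_t\|^2+\delta\sum_{s<t}r_s\le D^2+\frac{4t\sigma_*^2}{\delta}.\label{e:energy}
\end{gather}
Consequently,
\begin{equation}\label{e:sums}
\sum_{t=0}^Tr_t\le8TA,\qquad\sum_{t=0}^TG_t^2\le80TB.
\end{equation}
If $z$ is square integrable and $(x_s,z)$ is independent of $(i_t)_{t\ge s}$, then for $k\ge1$,
\begin{equation}\label{e:window}
\E\|x_{s+k}-z\|^2+2\sum_{t=s}^{s+k-1}\big(r_t-\E f(z)\big)\le\E\|x_s-z\|^2+\sum_{t=s}^{s+k-1}G_t^2.
\end{equation}
\end{lemma}

\begin{proof}
Convexity and smoothness give
\begin{equation}\label{e:coco}
f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac1{2\eta}\|\nabla f_i(y)-\nabla f_i(x)\|^2.
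\end{equation}
Fix $x$ and let $H^2=\E\|\nabla f_i(x)-\nabla f_i(0)\|^2$. Applying \eqref{e:coco} to $x$ and $0$ in both orders yields $f(x)\ge H^2/(2\eta)$, hence \eqref{e:transfer}, and $\langle\nabla f(x),x\rangle\ge f(x)+H^2/(2\eta)$. Since $2f(x)=\delta f(x)+\eta f(x)\ge\delta f(x)+H^2/2$, we get
\begin{align*}
\E\|x-\nabla f_i(x)\|^2&\le\|x\|^2-2f(x)-H^2/\eta+(H+\sigma_*)^2\\
&\le\|x\|^2-\delta f(x)-\tfrac{\delta}{2\eta}H^2+2H\sigma_*+\sigma_*^2
\le\|x\|^2-\delta f(x)+\tfrac{2+\eta}{\delta}\sigma_*^2.
\end{align*}
Summing along the trajectory proves \eqref{e:energy}. Taking $t=T+1\le2T$ and using \eqref{e:transfer} gives \eqref{e:sums}. For \eqref{e:window}, expand $\|x_{t+1}-z\|^2$, take expectations, use $\langle\nabla f(x_t),x_t-z\rangle\ge f(x_t)-f(z)$, and sum over $t$.
\end{proof}

\subsection{Lemma: The cost of shifting time}

\begin{lemma}\label{L:shift}
Let $T\ge8$, $1\le k\le T/4$ and $W_k\coloneqq kB+k^2A/T$. For every $t\ge T/4$ there is a random variable $y_t$ with the law of $x_t$ such that $\E\|x_{t+k}-y_t\|^2\lesssim W_k$. Moreover,
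\begin{equation}\label{e:Gshift}
\sup_{t\ge T/4}(G_{t+k}-G_t)^2\lesssim\eta^2W_k,\qquad\sum_{t\ge T/4}(G_{t+k}-G_t)^2\lesssim\frac\eta\delta W_k.
\end{equation}
\end{lemma}

\begin{proof}
Let $u=\lfloor T/8\rfloor\ge T/16$ and $\chi_s=\max\{0,u-|s-u|\}/u^2$ for $s\in\mathbb Z$. These weights sum to one, vanish outside $[0,T/4]$, are at most $1/u$, and are $u^{-2}$-Lipschitz. By \eqref{e:window} with $z=x_s$, a change of index and \eqref{e:sums},
\[
\sum_s\chi_s\E\|x_{s+k}-x_s\|^2
\le\sum_{j=0}^{k-1}\sum_{s=0}^T\big(2(\chi_s-\chi_{s-j})r_s+\chi_{s-j}G_s^2\big)
\le\frac{16k^2TA}{u^2}+\frac{80kTB}{u}\lesssim W_k.
\]
So there is $s\in[0,T/4]$ with $\E\|x_{s+k}-x_s\|^2\lesssim W_k$.

Set $y_s=x_s$ and $y_{t+1}=y_t-\nabla f_{i_{t+k}}(y_t)$ for $t\ge s$. The samples are i.i.d., so $(y_t,i_{t+k})$ has the law of $(x_t,i_t)$. Let $\Delta_t=\nabla f_{i_{t+k}}(x_{t+k})-\nabla f_{i_{t+k}}(y_t)$. By \eqref{e:coco}, $\langle\Delta_t,x_{t+k}-y_t\rangle\ge\|\Delta_t\|^2/\eta$, whence
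\[
\|x_{t+k+1}-y_{t+1}\|^2\le\|x_{t+k}-y_t\|^2-\tfrac\delta\eta\|\Delta_t\|^2.
\]
This proves the first claim and $\sum_{t\ge s}\E\|\Delta_t\|^2\lesssim\eta W_k/\delta$. The triangle inequality in $L^2$ gives $(G_{t+k}-G_t)^2\le\E\|\Delta_t\|^2\le\eta^2\E\|x_{t+k}-y_t\|^2$, and \eqref{e:Gshift} follows.
\end{proof}

\subsection{Lemma: From time shifts to the last iterate}

Assume $N\ge32$, which forces $T\ge8$. Let $k_0$ be the power of two in $[\frac1{\eta\delta},\frac2{\eta\delta})$, and $k_1$ the one in $(\frac{\delta T}{16},\frac{\delta T}8]$. Since $\eta\delta\le1$ and $N/32<k_1/k_0\le N/8$,
\[
1\le k_0<k_1\le T/4,\qquad\log_2(k_1/k_0)\le\tfrac32\ell.
\]
Write $\bar r_k=\frac1k\sum_{t=T-k}^{T-1}r_t$.

\begin{lemma}\label{L:scales}
Let $N\ge32$. Then:
\begin{enumerate}
\item[(i)] $G_t^2\lesssim(1+\eta\ell^2)B/\delta$ for $T-k_1\le t\le T$;
\item[(ii)] $\bar r_k\le\bar r_{k'}+CW_{k'}/k+\frac1{2k}\sum_{t=T-k}^{T-1}G_t^2$ for $1\le k\le k'\le k_1$, with $C$ universal;
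\item[(iii)] $\bar r_{k_1}\lesssim A/\delta$ and $r_T\lesssim\bar r_{k_0}+A/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $k\le k_1$, let $\bar G_k$ be the average of $G_{t-k+1},\dots,G_t$. All these indices exceed $T/2$. We will use $\eta W_k/k\le B(\eta+2k/T)$. For $2k\le k_1$, Cauchy--Schwarz and \eqref{e:Gshift} give
\[
|\bar G_k-\bar G_{2k}|=\frac1{2k}\Big|\sum_{s=t-2k+1}^{t-k}(G_{s+k}-G_s)\Big|
\lesssim\sqrt{\frac{\eta W_k}{\delta k}}\lesssim\sqrt{\frac B\delta}\Big(\sqrt\eta+\sqrt{\frac kT}\Big).
\]
Summing over the powers of two in $[k_0,k_1)$ yields $|\bar G_{k_0}-\bar G_{k_1}|\lesssim\sqrt{B/\delta}\,(1+\sqrt\eta\,\ell)$. At the top scale, \eqref{e:sums} gives $\bar G_{k_1}^2\le80TB/k_1\lesssim B/\delta$. At the bottom scale, the first bound in \eqref{e:Gshift} gives $(G_t-\bar G_{k_0})^2\lesssim\eta^2W_{k_0}\lesssim\eta k_0B\lesssim B/\delta$. These three estimates prove (i).

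(ii) Choose $t\in[T-k',T-1]$ with $r_t\le\bar r_{k'}$. The times $t$ and $T-k$ differ by at most $k'$, and $W_k$ increases with $k$. So Lemma \ref{L:shift} provides a pair $(x,z)$ whose marginals are the laws of $x_{T-k}$ and $x_t$, with $\E\|x-z\|^2\lesssim W_{k'}$. Run \eqref{SGD} from $x$ with new independent samples. The iterates have the laws of $x_{T-k},x_{T-k+1},\dots$, and \eqref{e:window} divided by $2k$ gives (ii).

(iii) The first bound follows from \eqref{e:sums}. For the second, smoothness, Young's inequality and $\|\nabla f(z)\|^2\le2\eta f(z)$ give $f(x)\le2f(z)+\eta\|x-z\|^2$. Choose $t\in[T-k_0,T-1]$ with $r_t\le\bar r_{k_0}$, and couple $x_T$ with a copy of $x_t$ by Lemma \ref{L:shift}. Then $r_T\lesssim\bar r_{k_0}+\eta W_{k_0}$, and $\eta W_{k_0}\le2(B+A)/\delta\le6A/\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{T:upper}: Upper bound for every step-size}

Let $\Psi=\frac{D^2}{\delta T}+\frac{\ell}{1+\eta\ell}\frac{\sigma_*^2}{\delta^2}$. We must show $r_T\lesssim\Lambda\Psi/\delta$. Since $\ell\ge1$,
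\begin{equation}\label{e:Psi}
A\le3\Psi,\qquad\ell B\le(1+\eta\ell)\Psi.
\end{equation}
If $N<32$, then \eqref{e:energy} gives $r_T\le\frac\eta2\E\|x_T\|^2\le2NA/\delta\lesssim\Psi/\delta$, which suffices because $\Lambda\ge1$.

Let $N\ge32$, and let $R=2^m$ for an integer $m\ge1$ chosen below. Consider the scales $n_j=\max\{k_0,k_1R^{-j}\}$ for $0\le j\le J$, where $J$ is the first index with $n_J=k_0$. Then
\begin{equation}\label{e:chain}
J\le1+\frac{3\ell}{2m},\qquad\sum_{j<J}\frac{W_{n_j}}{n_{j+1}}\le R\sum_{j<J}\Big(B+\frac{n_jA}T\Big)\le R(A+JB).
\end{equation}
We apply Lemma \ref{L:scales}(ii) to the pairs $(k,k')=(n_{j+1},n_j)$, and bound the gradients in two ways. Denote by $\Lambda_1$ and $\Lambda_2$ the first and second expressions in the definition of $\Lambda$.

\emph{First bound, for $\eta\le1/8$.} By \eqref{e:transfer},
\[
(1-2\eta)\bar r_{n_{j+1}}\le\bar r_{n_j}+CW_{n_j}/n_{j+1}+\sigma_*^2.
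\]
Here $(1-2\eta)^{-1}\le e^{3\eta}$, $\sigma_*^2\le4B$ and $\delta\ge1$. Iterating, and using \eqref{e:chain} and Lemma \ref{L:scales}(iii), we find $r_T\lesssim e^{3\eta J}R(A+JB)$. Take $m=\lceil\sqrt{\eta\ell}\,\rceil$. Then $\eta J\le\frac18+\frac32\sqrt{\eta\ell}$, $R\le2e^{\sqrt{\eta\ell}}$ and $J\le3\ell$. By \eqref{e:Psi},
\[
r_T\lesssim e^{5.5\sqrt{\eta\ell}}(1+\eta\ell)\Psi\lesssim\Lambda_1\Psi/\delta.
\]

\emph{Second bound, for $\eta\ell\ge\frac18\ln(e\ell)$.} Take $m=\lceil\log_2(1+\eta\ell^2)\rceil$. Lemma \ref{L:scales}(i) becomes $G_t^2\lesssim RB/\delta$, so (ii), (iii) and \eqref{e:chain} give $r_T\lesssim R(A+JB)/\delta$. Since $\eta\ell\ge1/8$, we have $R\lesssim\eta\ell^2$, $m\gtrsim\ln(e\ell)$, $J\lesssim\ell/\ln(e\ell)$ and $B\le9\eta\Psi$. Therefore
\[
r_T\lesssim\frac{\eta\ell^2}{\delta}\Big(1+\frac{\eta\ell}{\ln(e\ell)}\Big)\Psi\lesssim\Lambda_2\Psi/\delta.
\]

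As $\ell\ge\ln(e\ell)$, at least one of the two bounds applies. If both apply, we are done. If only one applies, Lemma \ref{L:compare} shows that its factor is $\lesssim\Lambda$. \qed

\subsection{Lemma: A signal that arrives at time $T$}\label{S:signal}

We first describe the hard problems informally. A step with gradient $g$ may dissipate as little as about $\delta\|g\|^2$ of squared distance. If a unit of squared distance is stored until time $T$ and then released in this way over $1/\omega$ steps, the squared gradients reach $\omega/\delta$. We store it in a travelling pulse. Such a motion is nearly a rotation, so it is not a gradient step on its own. To repair this, the iterate records the last $n$ sampled indices, and attaches to each of them a vector which runs along a small loop. The loops cancel the skew-symmetric part of the motion.

In this section and the next, $\delta\le1/2$ and $n$ is an integer with $400\le n\le\delta\sqrt T$. We set
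\begin{equation}\label{e:param}
\omega=\frac n{400\,\delta T},\qquad\theta=\sqrt{2\omega},\qquad\nu=\frac{2\pi}n,\qquad\text{so that}\qquad\omega\ge\frac1T,\qquad n\omega\le\frac\delta{400}.
\end{equation}

\begin{lemma}[The pulse]\label{L:pulse}
There are a real Hilbert space $\mathcal E$, an operator $S=I+Q$ on $\mathcal E$ with $\|Q\|\le3\omega$, a linear functional $b$ and a vector $h_0\in\mathcal E$ such that
\begin{equation}\label{e:diss}
\|h\|^2-\|Sh\|^2\ge\tfrac1T\|h\|^2+\delta\big(b(h)^2+b(Sh)^2\big)\qquad\text{for all }h\in\mathcal E,
\end{equation}
and such that the vectors $h_t=S^th_0$ satisfy $\|h_t\|\le1$, $b(h_t)\ge0$ and $b(h_T)^2\ge\omega/(128\delta)$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ consist of the real square-summable sequences on $\mathbb Z$ whose Fourier series is supported in $[-\omega,\omega]\subset[-\pi,\pi]$. Define
\[
\|h\|^2=\sum_{j<0}h(j)^2+2h(0)^2+3\sum_{j>0}h(j)^2,\qquad(Sh)(j)=\sqrt{1-\tfrac1T}\,h(j+1),\qquad b(h)=\frac{h(0)}{\sqrt{2\delta}}.
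\]
Then $\|h\|^2-\|Sh\|^2=\frac1T\|h\|^2+(1-\frac1T)(h(0)^2+h(1)^2)$, which implies \eqref{e:diss}. By Parseval's identity, the map $h\mapsto h(\cdot+1)-h$ has norm at most $\omega$ on $\mathcal E$ for the unweighted norm. Hence $\|Q\|\le\sqrt3\,\omega+1/T\le3\omega$.

The function $\xi\mapsto\frac{2\pi}\omega\max\{0,1-|\xi|/\omega\}$ has Fourier coefficients $\operatorname{sinc}^2(\omega j/2)$, where $\operatorname{sinc}u=\sin(u)/u$. Their squares sum to $4\pi/(3\omega)$. So $h_0(j)=\frac{\sqrt\omega}4\operatorname{sinc}^2(\omega(j-T)/2)$ defines a nonnegative element of $\mathcal E$ with $\|h_0\|^2\le\pi/4$. Finally, $\|S\|\le1$, $S$ preserves nonnegativity, and $b(h_T)^2=(1-\frac1T)^T\frac{\omega}{32\delta}\ge\frac\omega{128\delta}$.
\end{proof}

\begin{lemma}[The loop]\label{L:loop}
There are operators $U\colon\mathcal E\to\mathcal E$ and $F_0,\dots,F_n\colon\mathcal E\to\mathcal E^2$, with $F_0=F_n=0$, such that
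\begin{gather}
U^*U+\sum_{q=1}^nF_q^*F_q+b^*b=I,\qquad\Big(U^*U+\sum_{q=1}^nF_q^*F_{q-1}\Big)S\ \text{ is self-adjoint},\label{e:loop1}\\
\|F_q\|\le2\theta,\qquad\|F_q-F_{q-1}\|\le\theta\nu,\qquad\|F_q-2F_{q-1}+F_{q-2}\|\le\theta\nu^2.\label{e:loop2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{e:diss}, $\delta b(h)^2\le2\|Q\|\|h\|^2$, so $\|b^*b\|\le6\omega/\delta$. By \eqref{e:param}, $2n\theta^2+6\omega/\delta<1$. We may therefore define
\[
U=\big((1-2n\theta^2)I-b^*b\big)^{1/2},\qquad Z=U^2+n\theta^2(1+\cos\nu)I,\qquad\lambda=n\theta^2\sin\nu\ge8\omega,
\]
and $0\preceq Z\preceq I$. The map
\[
\Omega\mapsto\tfrac1{2\lambda}(Q^*Z-ZQ)-\tfrac12(\Omega Q+Q^*\Omega)
\]
sends the closed unit ball of skew-adjoint operators into itself, because $3\omega/\lambda+3\omega\le1$. It is a $3\omega$-contraction, so it has a fixed point $\Omega$ in that ball. The fixed-point equation can be rewritten as $(Z+\lambda\Omega)S=S^*(Z-\lambda\Omega)$. Thus $(Z+\lambda\Omega)S$ is self-adjoint.

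Define the isometries $V_1h=(h,0)$ and $V_2h=(\Omega h,(I-\Omega^*\Omega)^{1/2}h)$, for which $V_1^*V_2=\Omega=-V_2^*V_1$. Let
\[
F_q=\theta\big((1-\cos\nu q)V_1+(\sin\nu q)V_2\big).
\]
The vectors $V_1h$ and $V_2h$ are orthogonal. So the points $F_qh$ are the consecutive vertices of a regular $n$-gon through $0$ with circumradius $\theta\|h\|$, which gives \eqref{e:loop2}. Since $\cos\nu q$ and $\sin\nu q$ sum to zero over a period,
\[
\sum_{q=1}^nF_q^*F_q=2n\theta^2I,\qquad\sum_{q=1}^nF_q^*F_{q-1}=n\theta^2\big((1+\cos\nu)I+(\sin\nu)\Omega\big).
\]
The first identity gives the first part of \eqref{e:loop1}. The second gives $U^*U+\sum_qF_q^*F_{q-1}=Z+\lambda\Omega$, and hence the second part.
\end{proof}

\subsection{Lemma: From the signal to convex and smooth functions}

\begin{lemma}\label{L:hard}
There are two finite-sum problems in finite dimension, with convex $\eta$-smooth components and minimizer $0$, such that $r_T\gtrsim n/(\delta^2T)$ and, respectively,
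\[
\text{\rm(a)}\quad\|x_0\|^2\le5,\quad\sigma_*^2=16n\delta/T;\qquad\qquad\text{\rm(b)}\quad\|x_0\|^2\le65n,\quad\sigma_*=0.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the prescribed trajectories.}
Let $\mathcal D$ be uniform on $\mathcal I=\mathbb Z/M\mathbb Z$, where $M=4n(T+1)$. We work in $\mathcal E\times(\R\times\mathcal E^2\times\R)^{\mathcal I}$, which has one \emph{block} $\R\times\mathcal E^2\times\R$ for each index. A \emph{word} is a tuple $w=(j_1,\dots,j_n)$ of distinct indices. An index $i$ is \emph{fresh} for $w$ if neither $i$ nor $i+1$ occurs in $w$. In that case we write $wi=(j_2,\dots,j_n,i)$.

Let $c_q=20\theta(q/n+q^2/n^2)$, so that $c_0=0$ and $c_n^2=3200\,\omega$. Let $u_w$ be the vector equal to $(c_q,0,0)$ in block $j_q$ for $1\le q\le n$, and zero elsewhere. Let $Y_wh$ be the vector equal to $Uh$ in the factor $\mathcal E$, to $(0,F_qh,\mathbf 1_{q=n}b(h))$ in block $j_q$, and zero elsewhere. Set
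\[
X_{t,w}=Y_wh_t+u_w.
\]
Now fix $i$. For $0\le t\le T$ and each word $w$ for which $i$ is fresh, define
\[
g_{t,w}=X_{t,w}-X_{t+1,wi},\qquad p_{t,w}=X_{t,w}-\tfrac1\eta g_{t,w}=\tfrac12(X_{t,w}+X_{t+1,wi})-\tfrac\delta{2\eta}g_{t,w}.
\]
We want $\nabla f_i(X_{t,w})=g_{t,w}$. In view of Lemma \ref{L:interp}, we study the products $\langle g_{t,w},p_{s,w'}\rangle$.

\emph{Step 2: equal words.}
We claim that
\begin{equation}\label{e:same}
\langle g_{t,w},p_{s,w}\rangle=\langle h_t,Kh_s\rangle-P,
\end{equation}
where $K$ is a self-adjoint positive semidefinite operator, $0\le P\le\delta c_n^2/\eta$, and neither depends on $w$.

For $q\ge2$, the index $j_q$ has position $q-1$ in $wi$, while $j_1$ is dropped. As $F_0=0$, this gives $Y_w^*Y_{wi}=U^*U+\sum_qF_q^*F_{q-1}$. By \eqref{e:loop1}, $Y_w$ and $Y_{wi}$ are isometries and $Y_w^*Y_{wi}S$ is self-adjoint. So $\Gamma=Y_w-Y_{wi}S$ satisfies $\Gamma^*(Y_w+Y_{wi}S)=I-S^*S$. The vectors $u_w$ and $u_{wi}$ have equal norms and are orthogonal to the ranges of $Y_w$ and $Y_{wi}$. Hence \eqref{e:same} holds with
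\[
K=\tfrac12(I-S^*S)-\tfrac\delta{2\eta}\Gamma^*\Gamma,\qquad
P=\tfrac\delta{2\eta}\|u_w-u_{wi}\|^2=\tfrac\delta{2\eta}\Big(c_n^2+\sum_{q=1}^n(c_q-c_{q-1})^2\Big)\le\tfrac\delta\eta c_n^2.
\]
Using $F_n=0$, we have
\[
\|\Gamma h\|^2=\|UQh\|^2+\sum_{q=1}^n\|(F_q-F_{q-1}S)h\|^2+b(h)^2+b(Sh)^2,
\]
which does not depend on $w$. By \eqref{e:loop2} and \eqref{e:param}, $\|F_q-F_{q-1}S\|\le\theta\nu+6\theta\omega\le2\theta\nu$. The first two terms thus add up to at most
\[
\Big(9\omega^2+\frac{32\pi^2\omega}n\Big)\|h\|^2\le\frac{400\,\omega}n\|h\|^2=\frac{\|h\|^2}{\delta T}.
\]
Now \eqref{e:diss} gives $\delta\|\Gamma h\|^2\le\|h\|^2-\|Sh\|^2$. Since $\eta\ge1$, it follows that $K\succeq0$.

\emph{Step 3: different words.}
We claim that, if $i$ is also fresh for $w'=(j'_1,\dots,j'_n)$, then
\begin{equation}\label{e:diff}
\langle g_{t,w},p_{s,w'}\rangle\le\langle g_{t,w},p_{s,w}\rangle.
\end{equation}
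The contributions of the factor $\mathcal E$ and of block $i$ to the left side do not depend on $w'$. The last coordinates of the other blocks contribute $(1-\frac1\eta)b(h_t)b(h_s)\mathbf 1_{j_n=j_n'}$, which is largest for $w'=w$. With $a_{t,q}=(c_q,F_qh_t)$, what remains is
\[
\Sigma(w')=\sum_{q,q'\colon j_q=j'_{q'}}\Big\langle a_{t,q}-a_{t+1,q-1},\ (1-\tfrac1\eta)a_{s,q'}+\tfrac1\eta a_{s+1,q'-1}\Big\rangle.
\]
We bound it by summation by parts, as in the classical rearrangement inequality. Let $d_{t,0}=0$, and for $1\le l\le n$ let
\[
d_{t,l}=a_{t,l}-a_{t,l-1},\qquad\alpha_l=d_{t,l}-d_{t+1,l-1},\qquad\beta_l=(1-\tfrac1\eta)d_{s,l}+\tfrac1\eta d_{s+1,l-1}.
\]
Since $a_{t,0}=0$, the two vectors in each term of $\Sigma(w')$ are $\sum_{l\le q}\alpha_l$ and $\sum_{l'\le q'}\beta_{l'}$. Therefore
\[
\Sigma(w')=\sum_{l,l'=1}^n\langle\alpha_l,\beta_{l'}\rangle\,\big|\{j_l,\dots,j_n\}\cap\{j'_{l'},\dots,j'_n\}\big|.
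\]
Each cardinality is at most $n+1-\max\{l,l'\}$, with equality when $w'=w$. So it suffices to show $\langle\alpha_l,\beta_{l'}\rangle\ge0$. This holds if all these vectors lie in the convex cone $\mathcal K=\{(\tau,y)\in\R\times\mathcal E^2:\|y\|\le\tau\}$.

We have $c_l-c_{l-1}\ge20\theta/n\ge\theta\nu$, so every $d_{t,l}$ lies in $\mathcal K$ by \eqref{e:loop2}. Hence so do $\alpha_1$ and all the $\beta_l$. For $l\ge2$, the scalar part of $\alpha_l$ is $40\theta/n^2$, and its vector part satisfies
\[
\|(F_l-2F_{l-1}+F_{l-2})h_t-(F_{l-1}-F_{l-2})Qh_t\|\le\theta(\nu^2+3\nu\omega)=\frac{\theta(4\pi^2+6\pi n\omega)}{n^2}\le\frac{40\,\theta}{n^2}.
\]
This proves \eqref{e:diff}.

\emph{Step 4: the functions.}
Let $v_t=\frac12\langle h_t,Kh_t\rangle\ge0$. By \eqref{e:same} and \eqref{e:diff},
\begin{equation}\label{e:pairs}
v_s-v_t-\langle g_{t,w},p_{s,w'}-p_{t,w}\rangle\ge\tfrac12\langle h_s-h_t,K(h_s-h_t)\rangle\ge0.
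\end{equation}
So the triples $(X_{t,w},g_{t,w},v_t)$ satisfy the hypothesis of Lemma \ref{L:interp}. We add one triple at the origin, in two different ways.

For (a), let $g_*$ be equal to $(-\delta c_n,0,0)$ in block $i$, to $(\delta c_n,0,0)$ in block $i+1$, and zero elsewhere. Add the triple $(0,g_*,0)$, for which $p_*=-g_*/\eta$. Freshness gives $\langle g_*,X_{t,w}\rangle=0$ and $\langle g_*,g_{t,w}\rangle=\delta c_n^2$. The two new conditions hold, since
\begin{align*}
v_t+\langle g_{t,w},p_*-p_{t,w}\rangle&=-v_t+P-\delta c_n^2/\eta\le0,\\
\langle g_*,p_{t,w}-p_*\rangle&=(2\delta-1)\delta c_n^2/\eta\le0\le v_t.
\end{align*}
Lemma \ref{L:interp} now provides $f_i$. The vectors $\nabla f_i(0)$ sum to zero over $i$, so $0$ minimizes $f$. Moreover $\sigma_*^2=2\delta^2c_n^2=16n\delta/T$ and $\|X_{0,w}\|^2\le1+nc_n^2\le1+8\delta\le5$.

For (b), let $\zeta=\sqrt{P/(T+1)}$, and append to every $X_{t,w}$ a real coordinate $z_t=(2T+2-t)\zeta$. Then $g_{t,w}$ gains the coordinate $\zeta$, and $p_{t,w}$ gains $z_t-\zeta/\eta\ge(T+1)\zeta$. Replace $v_t$ by $v_t'=v_t+\zeta(z_t-\zeta/\eta)-P$. The left side of \eqref{e:pairs} is unchanged. Add the triple $(0,0,0)$. The two new conditions are $0\le v_t'\le\langle g_{t,w},p_{t,w}\rangle$. They hold because $v_t'\ge v_t\ge0$ and, in the enlarged space, $\langle g_{t,w},p_{t,w}\rangle=v_t'+v_t$. We obtain functions with $\nabla f_i(0)=0$ for all $i$, and $\|X_{0,w}\|^2\le5+4(T+1)P\le5+64n$.

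In both cases, finitely many vectors are involved over all $i$, so we can apply Lemma \ref{L:interp} in their span. Adding a constant to the $f_i$ ensures $\inf f=0$.

\emph{Step 5: running SGD.}
Start from $x_0=X_{0,w_0}$ for any word $w_0$. As long as $i_t$ is fresh for $w_t$, we have $x_{t+1}=X_{t+1,w_{t+1}}$ with $w_{t+1}=w_ti_t$. Each sample fails to be fresh with conditional probability at most $2n/M$. So $i_0,\dots,i_T$ are all fresh with probability at least $1/2$. On that event, one coordinate of $\nabla f_{i_T}(x_T)-\nabla f_{i_T}(0)$ equals $b(h_T)$. By \eqref{e:transfer},
\[
r_T\ge\frac{b(h_T)^2}{4\eta}\ge\frac\omega{1024\,\delta}\gtrsim\frac n{\delta^2T}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T:lower}: Lower bound for long step-sizes}\label{S:lower}

Replacing $f_i$ by $\rho^2f_i(\cdot/\rho)$ and $x_0$ by $\rho x_0$ preserves the smoothness constant, and multiplies $\|x_0\|^2$, $\sigma_*^2$ and $r_T$ by $\rho^2$. Let
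\[
\mu=\min\Big\{\frac{\sigma^2T}{16\,\delta D^2},\ \delta\sqrt T\Big\}.
\]
It suffices to achieve $r_T\gtrsim(1+\mu)D^2/(\delta^2T)$. If $\mu<400$, use Lemma \ref{L:hard}(b) with $n=400$ and $\rho^2=D^2/(65n)$. Otherwise, use Lemma \ref{L:hard}(a) with $n=\lfloor\mu\rfloor$ and $\rho^2=D^2/5$, for which $\sigma_*^2=16n\delta D^2/(5T)\le\sigma^2$. \qed

\subsection{Proof of Corollaries \ref{C:coef} and \ref{C:interp}: Optimality}\label{S:cor}

The first claim of Corollary \ref{C:coef} is Theorem \ref{T:lower} with $\sigma=0$. For the second, choose $\sigma$ so that $\sigma^2/\delta^3=D^2/(\delta\sqrt T)$. Then $c\sigma^2/\delta^3\le\mathsf BD^2+\mathsf V\sigma^2\le c\sigma^2/(2\delta^3)+\mathsf V\sigma^2$.

We turn to Corollary \ref{C:interp}. Theorem \ref{T:upper} gives $\mathcal R\lesssim\Lambda/N$, while \eqref{e:energy} and smoothness give $\mathcal R\le1/2$. This proves the upper bound.

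For the lower bound, take first $f_i(x)=\kappa x^2/2$ on $\R$ with $\kappa=\min\{\eta,1/(2T)\}$. Then $r_T=\frac\kappa2(1-\kappa)^{2T}D^2\ge\kappa D^2/8$, so $\mathcal R\gtrsim1/(1+\eta T)$. This is enough if $\delta\ge1/2$ or $T\le800^2$. Otherwise $\delta'=\max\{\delta,400/\sqrt T\}\le1/2$. Theorem \ref{T:lower}, applied with $\sigma=0$ and the smoothness constant $2-\delta'\le\eta$, gives an admissible problem with $r_T\gtrsim D^2/(\delta'^2T)\gtrsim\eta D^2/(1+N)$. The convergence criterion follows from $\Lambda\le1+4\ln^3(e+N)$. \qed

\section{Conclusion}

Up to logarithms, the bias and variance coefficients of the last iterate of SGD scale as $(2-\gamma L)^{-2}$ and $(2-\gamma L)^{-3}$. Each is one power worse than in the ergodic bound. Under interpolation, worst-case convergence is decided by the single quantity $\gamma L(2-\gamma L)^2T$.

Several questions are not settled here. Theorem \ref{T:lower} does not match Theorem \ref{T:upper} when the noise is so large that its minimum is attained by the second term. Our hard problems are also high-dimensional and not quadratic, so smaller exponents may hold in fixed dimension or for least squares.

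\appendix

\section{Appendix: Technical tools}

\begin{lemma}[Comparing the two factors]\label{L:compare}
Let $\ell\ge1$, $\eta\in(0,2)$, $\Lambda_1=e^{6\sqrt{\eta\ell}}$ and $\Lambda_2=1+\eta^2\ell^3/\ln(e\ell)$. If $\eta>1/8$, then $\Lambda_2\lesssim\Lambda_1$. If $\eta\ell<\frac18\ln(e\ell)$, then $\Lambda_1\lesssim\Lambda_2$.
\end{lemma}

\begin{proof}
In the first case, $\Lambda_2\le5\ell^3\lesssim e^{2\sqrt\ell}\le\Lambda_1$. In the second case, either $\eta\ell\le1$ and $\Lambda_1\le e^6$, or $\eta\ell>1$ and $\Lambda_1\le e^{3\sqrt{\ln(e\ell)}}\lesssim\ell/\ln(e\ell)\le\Lambda_2$.
\end{proof}

The last lemma is a form of the interpolation theorem of \citet{THG}. We include its short proof.

\begin{lemma}[Prescribing gradients]\label{L:interp}
Let $(x_a,g_a,v_a)$ be finitely many triples in $\mathcal H\times\mathcal H\times\R$, and let $p_a=x_a-g_a/\eta$. Suppose that
\[
v_{a'}\ge v_a+\langle g_a,p_{a'}-p_a\rangle\qquad\text{for all }a,a'.
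\]
Then there is a convex $\eta$-smooth function $\varphi$ with $\nabla\varphi(x_a)=g_a$ for all $a$.
\end{lemma}

\begin{proof}
Let $\psi(p)=\max_a\{v_a+\langle g_a,p-p_a\rangle\}$. By hypothesis $\psi(p_a)=v_a$, so $g_a\in\partial\psi(p_a)$. The Moreau envelope $\varphi(x)=\min_p\{\psi(p)+\frac\eta2\|x-p\|^2\}$ is convex and $\eta$-smooth, and its gradient at $x$ is $\eta(x-p)$, where $p$ is the minimizer. For $x=x_a$ the minimizer is $p_a$, because $\eta(x_a-p_a)=g_a\in\partial\psi(p_a)$.
\end{proof}

\end{document}
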